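\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\E}{{\mathbb E}\,}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\SL}{{\mathrm{SL}}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Leb}{{\mathrm{Leb}}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\eps}{{\varepsilon}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defi}[theorem]{Definition}


\begin{document}

\title[A short proof of the non-stationary Furstenberg Theorem]
{A short proof of the non-stationary Furstenberg Theorem of Gorodetski and Kleptsyn}
\author{Claude}
\date{Autonomous unpublished manuscript}

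\begin{abstract}
Consider independent $\SL(d,\R)$ matrices whose laws lie in a compact family, have a uniformly bounded moment of some positive order, and send no projective probability measure and no finite union of proper subspaces to a deterministic image. Gorodetski and Kleptsyn proved that the expected log-norm of the product of $n$ such matrices grows at least linearly, and that the log-norm almost surely differs from its expectation by $o(n)$. We give a short, self-contained proof of this theorem and of its large deviations estimate, under the same assumptions. The proof replaces the missing stationary measure by a compact invariant set of measures, and then uses only extremal choices, the Cauchy--Schwarz inequality and a Chernoff bound.
\end{abstract}

\maketitle

\section{Introduction}

For products of i.i.d.\ random matrices, the law of large numbers consists of two classical results. Furstenberg and Kesten~\cite{FK} showed that, when the logarithmic moment is finite, the norm of the product has an almost sure exponential growth rate. Furstenberg then gave a criterion for this rate to be positive; see~\cite{BL} for an account of the theory.

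\begin{theorem*}[Furstenberg~\cite{Fur}]
Let $A_1,A_2,\dots$ be i.i.d.\ elements of $\SL(d,\R)$ with $\E\log\|A_1\|<\infty$. If the closed group generated by the support of their law is non-compact and preserves no finite union of proper subspaces, then $\frac1n\log\|A_n\cdots A_1\|$ tends almost surely to a positive constant.
\end{theorem*}

Factors whose laws change with time arise, for instance, as transfer matrices of a Schr\"odinger operator in which a random potential is added to a deterministic one. The limit above may then fail to exist. Goldsheid~\cite{G}, extending a method of Virtser~\cite{Vi}, proved that under a uniform non-degeneracy assumption the norms still grow exponentially. Gorodetski and Kleptsyn~\cite{GK} obtained the law of large numbers itself, recalled below as Theorem~\ref{t:main}. Later work includes a central limit theorem for $d=2$ by Gorodetski, Kleptsyn and Monakov~\cite{GKM}, and limit theorems under a contraction hypothesis by Hafouta~\cite{H}.

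The classical arguments rely on a stationary measure, which is no longer available. In its place, the proof in~\cite{GK} develops a non-stationary Furstenberg entropy, an ``Atoms Dissolving'' theorem followed by an induction over Grassmannians, and a large deviations estimate for the cancellations between blocks of factors. That is the only proof of the full theorem that we know of. The purpose of this note is to give one that needs none of these three tools. Its starting point is that there always is a stationary compact \emph{set} of measures, and that extremal elements of this set do the work of a stationary measure.

We now turn to the precise statements.

\subsection{The non-stationary theorem}

Let $d\ge2$, and let $\bK$ be a non-empty set of Borel probability measures on $\SL(d,\R)$ that is compact in the weak topology. The map of $\RP^{d-1}$ induced by a matrix $A$ is denoted by $f_A$, and the projectivizations of a non-zero vector $v$ and of a subspace $V$ by $[v]$ and $[V]$. A subspace is called \emph{proper} if $0<\dim V<d$. Given $\mu_1,\mu_2,\ldots\in\bK$, take independent matrices $A_i$ with laws $\mu_i$, and put
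\[
T_n=A_n\cdots A_1,\qquad L_n=\E\log\|T_n\|,
\]
where $\|\cdot\|$ is the operator norm associated with the Euclidean norm $|\cdot|$.

\begin{theorem}[{\cite[Theorem~1.1]{GK}}]\label{t:main}
Suppose that there are $\gamma>0$ and $C$ such that every $\mu\in\bK$ has the following three properties.
\begin{itemize}
\item \textbf{(finite moment condition)} $\int\|A\|^\gamma\,d\mu(A)<C$.
\item \textbf{(measures condition)} No pair of Borel probability measures $\nu_1,\nu_2$ on $\RP^{d-1}$ satisfies $(f_A)_*\nu_1=\nu_2$ for $\mu$-a.e.~$A$.
\item \textbf{(spaces condition)} No pair $U,U'$ of non-empty finite unions of proper subspaces of $\R^d$ satisfies $A(U)=U'$ for $\mu$-a.e.~$A$.
\end{itemize}
Then there is $\lambda>0$ such that
\begin{equation}\label{eq:growth}
L_n\ge n\lambda\qquad\text{for all $n$ and all $\mu_1,\dots,\mu_n\in\bK$},
\end{equation}
and for every sequence $\mu_1,\mu_2,\ldots\in\bK$,
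\begin{equation}\label{eq:LLN}
\lim_{n\to\infty}\frac1n\left(\log\|T_n\|-L_n\right)=0\qquad\text{almost surely}.
\end{equation}
\end{theorem}

By the Borel--Cantelli lemma, \eqref{eq:LLN} follows from the next estimate, which we also prove.

\begin{theorem}[Large deviations, {\cite[Theorem~1.3]{GK}}]\label{t:LD}
Let $\bK$ be as in Theorem~\ref{t:main}, and let $\eps>0$. There are $\delta>0$ and $n_0$ such that for all $n\ge n_0$, all $\mu_1,\dots,\mu_n\in\bK$ and every unit vector $v_0$,
\[
\Prob\bigl(\,\bigl|\log\|T_n\|-L_n\bigr|>\eps n\bigr)<e^{-\delta n},
\qquad
\Prob\bigl(\,\bigl|\log|T_nv_0|-L_n\bigr|>\eps n\bigr)<e^{-\delta n}.
\]
\end{theorem}

\subsection{The limit set of measures}\label{ss:limit}

For probability measures $\mu$ on $\SL(d,\R)$ and $\nu$ on $\RP^{d-1}$, write $\mu*\nu=\int(f_A)_*\nu\,d\mu(A)$. For a set $M$ of measures on $\RP^{d-1}$, write $\bK*M=\{\mu*\nu:\mu\in\bK,\ \nu\in M\}$.

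\begin{defi}
Let $\Omega_0$ be the space of all Borel probability measures on $\RP^{d-1}$, with the weak topology, and let $\Omega_{k+1}=\bK*\Omega_k$. The \emph{limit set} of $\bK$ is
\[
\Omega=\bigcap_{k\ge0}\Omega_k.
\]
\end{defi}

Thus $\Omega_k$ consists of all the laws that a direction can have after $k$ steps. We measure the expansion of a direction, and of a law of directions, by
\[
\sigma(g,[v])=\log\frac{|gv|}{|v|},\qquad
\sigma(g,\nu)=\int\sigma(g,x)\,d\nu(x),\qquad g\in\SL(d,\R).
\]
Both functions are jointly continuous. One has the cocycle identity
\begin{equation}\label{eq:cocycle}
\sigma(gh,x)=\sigma(g,f_h(x))+\sigma(h,x),
\end{equation}
and, since the singular values of $g$ have product one, $\|g\|\ge1$ and
\begin{equation}\label{eq:bounds}
-(d-1)\log\|g\|\le\sigma(g,x)\le\log\|g\|.
\end{equation}

Both conclusions of Theorem~\ref{t:main} will be derived from the following statement.

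\begin{prop}[Limit measures]\label{p:limit}
If every $\mu\in\bK$ satisfies the spaces condition, then the following hold.
\begin{enumerate}[\upshape(i)]
\item The set $\Omega$ is non-empty and compact, and $\bK*\Omega=\Omega$.
\item $\nu([V])=0$ for every $\nu\in\Omega$ and every proper subspace $V$.
\item For every $\eps>0$ there is $k\ge1$ such that
\[
\sigma(g,\nu)\ge(1-\eps)\log\|g\|-\log k
\qquad\text{for all $g\in\SL(d,\R)$ and $\nu\in\Omega_k$}.
\]
\end{enumerate}
\end{prop}

Two standard facts will be used throughout. First, by Jensen's inequality,
\[
a:=\sup_{\mu\in\bK}\int\log\|A\|\,d\mu(A)\le\frac{\log C}{\gamma}<\infty .
\]
Second, on separable metric spaces the product of two probability measures depends weakly continuously on the pair of factors~\cite[Theorem~2.8]{Bi}. Hence $\mu*\nu$ is continuous in $(\mu,\nu)$, and $\int\varphi(A,z)\,d\mu(A)$ is continuous in $(\mu,z)$ whenever $\varphi$ is bounded and continuous.

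\subsection{Outline of the proof and its sources}

In Section~\ref{s:norms} we prove~\eqref{eq:growth}. To each $\nu\in\Omega$ we attach the Euclidean norm $|g\,\cdot|$, $g\in\SL(d,\R)$, that minimizes $\sigma(g,\nu)$. If lengths are measured in the norm of $\nu$ before a step and in the norm of $\mu*\nu$ after it, then \emph{every} matrix that is not an isometry between these two norms increases the average log-length. This replaces the entropy argument. The minimizing norm is a known object: it is given by Tyler's $M$-estimator of scatter~\cite{T,DPS}, and for $d=2$ by the conformal barycenter of Douady and Earle~\cite{DE}. In particular Lemma~\ref{l:adapted} is essentially known, though we prove it. Such barycenters are a familiar way of turning invariant measures into invariant Euclidean structures; see~\cite{LCZ} for a recent use in the study of Lyapunov exponents.

In Section~\ref{s:LD} we prove Theorem~\ref{t:LD}. From~\cite{GK} we keep the decomposition into blocks, the two-sided bound~\eqref{eq:sandwich}, and the idea of spending the first few factors of a block on randomizing the direction. However, we estimate the cancellations only in the mean. A standard conditional Chernoff bound then gives both tails, already centered at~$L_n$.

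In Section~\ref{s:limit}, which does not depend on Sections~\ref{s:norms} and~\ref{s:LD}, we prove Proposition~\ref{p:limit}. Its part (ii) replaces the Atoms Dissolving theorem and the induction over Grassmannians. The proof is Furstenberg's argument for a stationary measure, which considers subspaces of least dimension and greatest mass (see~\cite[Chapter~III]{BL}). We run it over the whole of $\Omega$, and add one more extremal choice, that of a measure with the largest number of such subspaces. This use of $\Omega$ and the one-step inequality of Proposition~\ref{p:step} are the parts of the proof that we have not seen elsewhere.

Appendix~\ref{a:moments}, which is not needed for the above, shows that a uniformly bounded logarithmic moment of some order greater than one suffices for Theorem~\ref{t:main}.

\begin{remark}
The tools of~\cite{GK} have further consequences that we do not reprove. These include \eqref{eq:growth} without the spaces condition, its analogue for diffeomorphisms, the exponential decay of atoms, and the existence of a contracted direction for $d=2$. Linear growth of $L_n$ without the spaces condition also follows from the operator norm estimate in $L^2$ of the sphere in~\cite[Section~4]{G}; that estimate does not address~\eqref{eq:LLN}. As in~\cite{GK}, our constants come from compactness and are not explicit.
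\end{remark}

\section{Adapted Euclidean norms}\label{s:norms}

Here we derive~\eqref{eq:growth} from Proposition~\ref{p:limit}. In this section and the next one, $\bK$ satisfies the assumptions of Theorem~\ref{t:main}.

\begin{defi}
For $\nu\in\Omega$, put
\[
H(\nu)=\inf_{g\in\SL(d,\R)}\sigma(g,\nu).
\]
A matrix $g\in\SL(d,\R)$ is \emph{adapted} to $\nu$ if $\sigma(g,\nu)=H(\nu)$.
\end{defi}

\begin{lemma}\label{l:adapted}
Every $\nu\in\Omega$ has adapted matrices, and they all lie in a compact set $Q$ that does not depend on $\nu$. The function $H$ is continuous on $\Omega$. If $g$ and $h$ are adapted to the same $\nu\in\Omega$, then $gh^{-1}$ is orthogonal.
\end{lemma}

\begin{proof}
Take $k$ from Proposition~\ref{p:limit}(iii) with $\eps=\frac12$, and let $Q=\{g\in\SL(d,\R):\|g\|\le k^2\}$. For $g\notin Q$ we have $\sigma(g,\nu)>0=\sigma(\Id,\nu)$. So $H(\nu)$ is the minimum of a jointly continuous function over the compact set $Q$, and the first two assertions follow.

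Write the polar decomposition $gh^{-1}=OP$, with $O$ orthogonal and $P$ symmetric positive definite; then $\det P=1$. By the Cauchy--Schwarz inequality, for $v\ne0$,
\[
|P^{1/2}hv|^2=\langle Phv,hv\rangle\le|Phv|\,|hv|=|gv|\,|hv|,
\]
with equality only if $hv$ is an eigenvector of $P$. If $P\ne\Id$, its finitely many eigenspaces are proper, so by Proposition~\ref{p:limit}(ii) the inequality is strict for $\nu$-a.e.~$[v]$. Taking logarithms and integrating, we would get
\[
2\sigma(P^{1/2}h,\nu)<\sigma(g,\nu)+\sigma(h,\nu)=2H(\nu),
\]
contrary to the definition of $H$.
\end{proof}

\begin{prop}[Growth in one step]\label{p:step}
There is $\lambda>0$ such that for all $\mu\in\bK$ and $\nu\in\Omega$,
\[
\int\sigma(A,\nu)\,d\mu(A)\ \ge\ \lambda+H(\nu)-H(\mu*\nu).
\]
\end{prop}

\begin{proof}
On the compact space $\bK\times\Omega\times Q$ consider the function
\[
\Delta(\mu,\nu,g)=\int\min\bigl\{1,\ \sigma(gA,\nu)-H(\nu)\bigr\}\,d\mu(A).
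\]
The integrand is continuous and takes values in $[0,1]$, so $\Delta$ is continuous and non-negative. Suppose that $\Delta(\mu,\nu,g)=0$, and fix a matrix $h$ adapted to $\nu$. For $\mu$-a.e.~$A$ the matrix $gA$ is adapted to $\nu$ as well, so $gAh^{-1}$ is orthogonal by Lemma~\ref{l:adapted}. It therefore preserves the rotation invariant probability measure $\Leb$ on $\RP^{d-1}$, that is,
\[
(f_A)_*\bigl((f_{h^{-1}})_*\Leb\bigr)=(f_{g^{-1}})_*\Leb\qquad\text{for $\mu$-a.e.~$A$}.
\]
The measures condition excludes this. Hence $\lambda:=\min\Delta>0$.

Given $\mu$ and $\nu$, choose $g\in Q$ adapted to $\mu*\nu\in\Omega$. By~\eqref{eq:cocycle},
\[
\lambda+H(\nu)\le\int\sigma(gA,\nu)\,d\mu(A)=\sigma(g,\mu*\nu)+\int\sigma(A,\nu)\,d\mu(A),
\]
and $\sigma(g,\mu*\nu)=H(\mu*\nu)$ by the choice of $g$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:growth}]
Let $\nu_0$ be a point of maximum of $H$ on $\Omega$, and put $\nu_j=\mu_j*\nu_{j-1}\in\Omega$. Take a random point $x_0$ with law $\nu_0$, independent of the matrices, and let $x_j=f_{A_j}(x_{j-1})$. Then $x_{j-1}$ has law $\nu_{j-1}$ and is independent of $A_j$. By~\eqref{eq:cocycle} and Proposition~\ref{p:step},
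\[
L_n\ge\E\sigma(T_n,x_0)=\sum_{j=1}^n\int\sigma(A,\nu_{j-1})\,d\mu_j(A)
\ge n\lambda+H(\nu_0)-H(\nu_n)\ge n\lambda. \qedhere
\]
\end{proof}

\section{Large deviations: from means to tails}\label{s:LD}

This section contains the proof of Theorem~\ref{t:LD}. We first check that, in the mean, every vector grows almost as fast as the norm.

\begin{lemma}\label{l:mean}
For every $\eps>0$ there is $N$ such that for all $n\ge N$, all $\mu_1,\dots,\mu_n\in\bK$ and all $x\in\RP^{d-1}$,
\[
\E\sigma(T_n,x)\ge L_n-\eps n.
\]
\end{lemma}

\begin{proof}
Choose $\eps'>0$ with $\eps'a\le\eps/2$, and take $k$ from Proposition~\ref{p:limit}(iii) for $\eps'$. For $n>k$ write $T_n=BT_k$, where $B=A_n\cdots A_{k+1}$. The point $f_{T_k}(x)$ is independent of $B$, and its law $\nu$ belongs to $\Omega_k$. So~\eqref{eq:cocycle} and~\eqref{eq:bounds} give
\[
\E\sigma(T_n,x)=\E\sigma(B,\nu)+\E\sigma(T_k,x)
\ge(1-\eps')\,\E\log\|B\|-\log k-(d-1)ka.
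\]
By submultiplicativity of the norm, $L_n-ka\le\E\log\|B\|\le na$. Therefore
\[
\E\sigma(T_n,x)\ge L_n-\tfrac{\eps}{2}\,n-(dka+\log k),
\]
and any $N>k$ with $\frac\eps2N\ge dka+\log k$ will do.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:LD}]
It is enough to bound the probability of a deviation larger than $3\eps n$. Take $N$ from Lemma~\ref{l:mean}. For $n\ge N$ write $T_n=B_m\cdots B_1$, where $B_j$ is a product of $n_j$ consecutive factors and $N\le n_j<2N$. Let $x_0=[v_0]$ and $x_j=f_{B_j}(x_{j-1})$. Then
\begin{equation}\label{eq:sandwich}
\sum_{j=1}^m\sigma(B_j,x_{j-1})=\log|T_nv_0|\le\log\|T_n\|\le\sum_{j=1}^m\log\|B_j\|.
\end{equation}
Put $\ell_j=\E\log\|B_j\|$ and $\ell=\ell_1+\dots+\ell_m$. Lemma~\ref{l:mean}, applied to the $j$th block, says that
\begin{equation}\label{eq:block}
\E\sigma(B_j,x)\ge\ell_j-\eps n_j\qquad\text{for every fixed $x$}.
\end{equation}
Since $x_{j-1}$ is independent of $B_j$, taking expectations in~\eqref{eq:sandwich} gives
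\begin{equation}\label{eq:center}
\ell-\eps n\le L_n\le\ell.
\end{equation}

Let $Y$ be either $\log\|B_j\|$, or $-\sigma(B_j,x)$ with $x$ fixed, and put $s=\gamma/d$. By~\eqref{eq:bounds} and the finite moment condition, $\E e^{s|Y|}\le\E\|B_j\|^\gamma\le C^{2N}$. The inequalities $e^y\le1+y+\frac12y^2e^{|y|}$ and $\frac12y^2\le4s^{-2}e^{s|y|/2}$ then show that, for $0\le t\le s/2$,
\[
\E e^{tY}\le1+t\,\E Y+ct^2\le e^{t\,\E Y+ct^2},\qquad\text{where } c=4s^{-2}C^{2N}.
\]
Fix $t=\min\{s/2,\ \eps/c\}$, so that $ct^2\le t\eps n_j$. Using~\eqref{eq:block}, we obtain
\[
\E e^{t\log\|B_j\|}\le e^{t(\ell_j+\eps n_j)},\qquad
\sup_x\,\E e^{-t\sigma(B_j,x)}\le e^{-t(\ell_j-2\eps n_j)}.
\]
Now exponentiate the two sums in~\eqref{eq:sandwich} and integrate over $B_m,B_{m-1},\dots,B_1$ in this order; the point $x_{j-1}$ depends only on $B_1,\dots,B_{j-1}$. Together with~\eqref{eq:center}, this yields
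\begin{align*}
\E\|T_n\|^t&\le e^{t(\ell+\eps n)}\le e^{t(L_n+2\eps n)},\\
\E|T_nv_0|^{-t}&\le e^{-t(\ell-2\eps n)}\le e^{-t(L_n-2\eps n)}.
\end{align*}
By Markov's inequality, outside an event of probability at most $2e^{-t\eps n}$ we have
\[
L_n-3\eps n\le\log|T_nv_0|\le\log\|T_n\|\le L_n+3\eps n.
\]
Neither $N$ nor $t$ depends on $n$, on the measures $\mu_i$ or on $v_0$. It remains to take $\delta=t\eps/2$ and $n_0\ge N$ with $e^{\delta n_0}>2$.
\end{proof}

Thus Theorems~\ref{t:main} and~\ref{t:LD} are reduced to Proposition~\ref{p:limit}.

\section{Avoiding the subspaces}\label{s:limit}

We prove the three parts of Proposition~\ref{p:limit} in turn, using only the compactness of $\bK$ and the spaces condition. Points of $\RP^{d-1}$ are written as $[v]$ with $|v|=1$.

\begin{proof}[Proof of Proposition~\ref{p:limit}\textup{(i)}]
Convolution is continuous and $\Omega_1\subset\Omega_0$, so by induction the sets $\Omega_k$ are non-empty, compact and decreasing. Hence $\Omega$ is non-empty and compact, and it contains every accumulation point of any sequence $\nu_k\in\Omega_k$.

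Since $\bK*\Omega\subset\bK*\Omega_k=\Omega_{k+1}$ for all $k$, we have $\bK*\Omega\subset\Omega$. Conversely, any $\nu'\in\Omega$ can be written, for each $k$, as $\mu_k*\nu_k$ with $\mu_k\in\bK$ and $\nu_k\in\Omega_k$. An accumulation point $(\mu,\nu)$ of these pairs lies in $\bK\times\Omega$ and satisfies $\nu'=\mu*\nu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:limit}\textup{(ii)}]
Suppose that some measure in $\Omega$ gives positive mass to some proper subspace, and let $r$ be the least dimension in which this happens. Let $\Gr(r,d)$ be the Grassmannian of $r$-dimensional subspaces, and $\pi_V$ the orthogonal projection onto $V$. The function
\[
(\nu,V)\longmapsto\nu([V])=\inf_{j\ge1}\int|\pi_Vv|^j\,d\nu([v])
\]
is an infimum of continuous functions. It is thus upper semicontinuous, and attains its maximum $p>0$ on the compact space $\Omega\times\Gr(r,d)$. For $\nu\in\Omega$ let
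\[
F(\nu)=\{V\in\Gr(r,d):\nu([V])=p\}.
\]
By the minimality of $r$, distinct members of $F(\nu)$ intersect in a $\nu$-null set, so $F(\nu)$ has at most $1/p$ elements.

Choose $\nu'\in\Omega$ for which $F(\nu')$ has the largest number of elements; this number is positive. By part (i), $\nu'=\mu*\nu$ for some $\mu\in\bK$ and $\nu\in\Omega$. For $V\in F(\nu')$,
\[
p=\nu'([V])=\int\nu([A^{-1}V])\,d\mu(A).
\]
The integrand never exceeds $p$, so it equals $p$ almost everywhere. As $F(\nu')$ is finite, for $\mu$-a.e.~$A$ the map $V\mapsto A^{-1}V$ is an injection of $F(\nu')$ into $F(\nu)$. By the choice of $\nu'$ it is a bijection. So $\mu$-a.e.~$A$ maps the union of the members of $F(\nu)$ onto the union of the members of $F(\nu')$, which contradicts the spaces condition.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:limit}\textup{(iii)}]
For a unit vector $w$ and $\rho>0$, consider the closed set $Z(w,\rho)=\{[v]:|\langle v,w\rangle|\le\rho\}$. We claim that for some $k\ge1$,
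\begin{equation}\label{eq:strip}
\nu\bigl(Z(w,1/k)\bigr)\le\eps/d\qquad\text{for all $\nu\in\Omega_k$ and all unit vectors $w$}.
\end{equation}
Otherwise there is a counterexample $(\nu_k,w_k)$ for every $k$, and along a subsequence these converge to a pair $(\nu,w)$ with $\nu\in\Omega$. For any $\rho>0$, the set $Z(w,\rho)$ contains $Z(w_k,1/k)$ for all large $k$ in the subsequence. Since $Z(w,\rho)$ is closed, weak convergence gives $\nu(Z(w,\rho))\ge\eps/d$. Letting $\rho\to0$ we get $\nu([w^\perp])\ge\eps/d$, contrary to part (ii).

Fix $k$ as in~\eqref{eq:strip}. Given $g$, choose a unit vector $u$ with $|g^{\mathsf T}u|=\|g\|$, and put $w=g^{\mathsf T}u/\|g\|$. Then $|gv|\ge|\langle gv,u\rangle|=\|g\|\,|\langle v,w\rangle|$. Hence the difference $\log\|g\|-\sigma(g,\cdot)$ is at most $\log k$ outside $Z(w,1/k)$. By~\eqref{eq:bounds} it is at most $d\log\|g\|$ everywhere. Integrating against $\nu\in\Omega_k$, we conclude that
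\[
\log\|g\|-\sigma(g,\nu)\le\log k+\eps\log\|g\|. \qedhere
\]
\end{proof}

This completes the proofs of Theorems~\ref{t:main} and~\ref{t:LD}.

\appendix

\section{Logarithmic moments}\label{a:moments}

Outside the Chernoff bound, the finite moment condition was used only through $a<\infty$. If exponential tails are not required, it can therefore be relaxed.

\begin{prop}
Suppose that every measure in the compact set $\bK$ satisfies the measures and spaces conditions, and that $\sup_{\mu\in\bK}\int(\log\|A\|)^q\,d\mu(A)<\infty$ for some $q>1$. Then both conclusions \eqref{eq:growth} and \eqref{eq:LLN} of Theorem~\ref{t:main} hold.
\end{prop}

\begin{proof}
We may assume that $q\le2$. Since $a<\infty$, the proofs of~\eqref{eq:growth} and of Lemma~\ref{l:mean} are unchanged. Fix $\eps>0$ and a unit vector $v_0$, take $N$ from that lemma, and define $B_j$, $x_j$, $\ell_j$ as in Section~\ref{s:LD}, with all blocks of length $N$. The sequences
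\[
\log\|B_j\|-\ell_j
\quad\text{and}\quad
\sigma(B_j,x_{j-1})-\E\bigl(\sigma(B_j,x_{j-1})\mid B_1,\dots,B_{j-1}\bigr)
\]
are martingale differences bounded in $L^q$. Chow's strong law (see \cite[Theorem~2.18]{HH}) states that if martingale differences $D_j$ satisfy $\sum_jj^{-q}\,\E|D_j|^q<\infty$ with $1\le q\le2$, then $D_1+\dots+D_m=o(m)$ almost surely. So \eqref{eq:sandwich}, \eqref{eq:block} and~\eqref{eq:center} give, almost surely,
\[
\bigl|\log\|T_n\|-L_n\bigr|\le\eps n+o(n)\qquad\text{for $n=mN$, $m\to\infty$}.
\]
Passing from $n-1$ to $n$ changes $L_n$ by at most $(d-1)a$, and changes $\log\|T_n\|$ by at most $(d-1)\log\|A_n\|$. The latter is almost surely $o(n)$, by Markov's inequality and the Borel--Cantelli lemma. The estimate thus extends to all $n$, and letting $\eps\to0$ along a sequence gives~\eqref{eq:LLN}.
\end{proof}

\begin{thebibliography}{GKM}

\bibitem[Bi]{Bi} P.~Billingsley, \emph{Convergence of Probability Measures}, 2nd ed., Wiley, New York, 1999.

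\bibitem[BL]{BL} P.~Bougerol, J.~Lacroix, \emph{Products of Random Matrices with Applications to Schr\"odinger Operators}, Birkh\"auser, Boston, 1985.

\bibitem[DE]{DE} A.~Douady, C.~J.~Earle, Conformally natural extension of homeomorphisms of the circle, \emph{Acta Math.} \textbf{157} (1986), 23--48.

\bibitem[DPS]{DPS} L.~D\"umbgen, M.~Pauly, T.~Schweizer, $M$-functionals of multivariate scatter, \emph{Stat. Surv.} \textbf{9} (2015), 32--105.

\bibitem[Fur]{Fur} H.~Furstenberg, Noncommuting random products, \emph{Trans. Amer. Math. Soc.} \textbf{108} (1963), 377--428.

\bibitem[FK]{FK} H.~Furstenberg, H.~Kesten, Products of random matrices, \emph{Ann. Math. Statist.} \textbf{31} (1960), 457--469.

\bibitem[G]{G} I.~Goldsheid, Exponential growth of products of non-stationary Markov-dependent matrices, \emph{Int. Math. Res. Not.}, doi:10.1093/imrn/rnab269; arXiv:2008.11050.

\bibitem[GK]{GK} A.~Gorodetski, V.~Kleptsyn, Non-stationary version of Furstenberg Theorem on random matrix products, arXiv:2210.03805. Statement numbers refer to the version of April 2023.

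\bibitem[GKM]{GKM} A.~Gorodetski, V.~Kleptsyn, G.~Monakov, Central Limit Theorem for non-stationary random products of $\SL(2,\R)$ matrices, arXiv:2411.12003.

\bibitem[H]{H} Y.~Hafouta, Limit theorems for inhomogeneous random walks on $GL(d,\R)$, arXiv:2512.18494.

\bibitem[HH]{HH} P.~Hall, C.~C.~Heyde, \emph{Martingale Limit Theory and Its Application}, Academic Press, New York, 1980.

\bibitem[LCZ]{LCZ} Z.~Liu, D.~Chen, Y.~Zheng, Lyapunov positivity and monodromy criteria for moving-law random--quasiperiodic cocycles, arXiv:2610.06907.

\bibitem[T]{T} D.~E.~Tyler, A distribution-free $M$-estimator of multivariate scatter, \emph{Ann. Statist.} \textbf{15} (1987), 234--251.

\bibitem[Vi]{Vi} A.~D.~Virtser, On products of random matrices and operators, \emph{Theory Probab. Appl.} \textbf{24} (1979), 367--377.

\end{thebibliography}

\end{document}
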